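\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\title{Minimax Q-Learning over Static and Time-Varying Networks with Horizon-Free Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ agents that sample the same $\gamma$-discounted Markov Decision Process (MDP) and gossip over a network in order to learn its optimal $Q$-function. The best existing guarantees use a number of communication rounds proportional to the horizon $1/(1-\gamma)$, even when a server is available. We remove this dependence. Our algorithm, \texttt{PDQ}, plans in a local empirical model and corrects that model with diffused messages about the size of one $Q$-table. Once the number $T$ of samples per agent and state-action pair exceeds $1/(1-\gamma)$ by logarithmic factors, every agent obtains a $Q$-function and a policy with error $O\big(\sqrt{\log(SA/\delta)/((1-\gamma)^3NT)}\big)$. This is the minimax rate for the pooled data, up to a universal constant. The whole run takes $O(\log N/(1-\rho))$ gossip steps, where $1-\rho$ is the spectral gap, regardless of $T$ and $\gamma$. On bounded-degree expanders, this count is optimal in order among all algorithms. The upper bound extends to time-varying networks.
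\end{abstract}

\section{Introduction}
Agents that learn together can share their experience, but they pay for it in communication. We examine this exchange in the setting of Maity, Zhu, Mitra, and Heath~\cite{vrdq}. Each of $N$ agents sits at a node of a network and draws $T$ samples per state-action pair from a common MDP with $S$ states, $A$ actions, and effective horizon $h:=1/(1-\gamma)$. Messages should be about as large as a $Q$-table, which rules out forwarding data sets or transition matrices. Two questions guide the paper. (i)~(\textbf{Sample Efficiency}) Can every agent be as accurate as the best centralized learner that holds all $NT$ samples? (ii)~(\textbf{Communication Efficiency}) Must the number of exchanges grow with the horizon or with the sample size?

\textbf{Related Work.} Linear speedups for $Q$-learning with a server were proved in~\cite{khodadadian,woo}. The algorithm \texttt{VRDQ} of~\cite{vrdq} needs no server. It has error $\tilde O(h^{5/2}/\sqrt{NT})$ and runs order $h\log(NT)$ epochs, each containing a high-precision consensus phase. A later federated algorithm that tolerates adversaries has the same dependence on $h$~\cite{robust}. The strongest result we know is that of Salgia and Chi~\cite{salgia}. With a server, their \texttt{Fed-DVR-Q} attains error $\tilde O(h^{3/2}/\sqrt{NT})$ using $\tilde O(h)$ rounds and $\tilde O(SAh)$ bits per agent. They also show that $\tilde\Omega(h)$ rounds and $\tilde\Omega(SAh)$ bits are necessary for any speedup, within a class of methods that alternate local $Q$-learning updates with averaging; see~\cite{monograph} for a recent account. For the linear problem of policy evaluation, one averaging round is known to give a speedup~\cite{liu}.

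For a single learner, the $h^{3/2}$ rate goes back to~\cite{azar}. It was extended to policies and to the full range of accuracies in~\cite{sidford,agarwal,li,zurek24}. Zurek and Chen~\cite{zurek26} recently settled the single-agent sample complexity up to absolute constants. Our concern is the communication needed to reach that accuracy when the data are spread over a network.

We answer the first question with a yes and the second with a no, provided $T$ exceeds $h$ by logarithmic factors. Table~\ref{tab} summarizes the comparison.

\begin{table}[h]
\centering
\caption{Guarantees for unit rewards and messages of $O(SA)$ numbers. A server corresponds to $\rho=0$.}
\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llll}
\hline
Algorithm & Network & $\ell_\infty$ error & Communication steps\\
\hline
\texttt{VRDQ}~\cite{vrdq} & gossip & $O\big(h^{5/2}\sqrt{\log(NT)\log(SAT/\delta)/(NT)}\big)$ & $O\big(h\log^2(NT)/(1-\rho)\big)$\\
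\texttt{Fed-DVR-Q}~\cite{salgia} & server & $\tilde O\big(h^{3/2}/\sqrt{NT}\big)$ & $\tilde O(h)$\\
\texttt{PDQ} (Theorem~\ref{thm:main}) & gossip & $O\big(h^{3/2}\sqrt{\log(SA/\delta)/(NT)}\big)$ & $O\big(\log N/(1-\rho)\big)$\\
\texttt{PDQ}, if $T\ge\tilde\Omega(Nh)$ & server & $O\big(h^{3/2}\sqrt{\log(SA/\delta)/(NT)}\big)$ & $1$\\
\hline
\end{tabular}
\end{table}

\noindent$\bullet$ \textbf{Algorithmic Contribution.} We propose Preconditioned Diffused $Q$-learning (\texttt{PDQ}). Between exchanges, each agent solves an entire local MDP whose rewards have been corrected by the network. The ingredients have precedents. The local problem is the operator splitting step of Rakhsha et al.~\cite{osvi}, with a diffused estimate in place of a query to the true kernel. Using local data as a preconditioner is familiar from distributed optimization and inference~\cite{dane,jordan,netdane}. The correction combines recentering~\cite{sidford,wainwright}, recursive variance reduction~\cite{sarah}, and tracking~\cite{nedic}. We diffuse each correction together with the value function at which it was computed, so the agents never need accurate consensus.

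\noindent$\bullet$ \textbf{Theoretical Contribution.} Theorem~\ref{thm:main} improves both the error and the communication cost of~\cite{vrdq} by a factor of $h$, and by further logarithmic factors. It also improves the round and bit counts of~\cite{salgia} by a factor of $h$, up to logarithms. Thus the $\tilde\Omega(h)$ barrier does not extend beyond the class of methods for which it was proved. Theorem~\ref{thm:lower} is a lower bound for all algorithms, and Theorem~\ref{thm:tv} treats time-varying networks. The main step is to show that a local model built from only $\tilde O(h)$ samples per pair already contracts the error, with no assumption on action gaps.

\section{Notation and Problem Formulation}
\textbf{Graph Model.} The agents are the $N\ge2$ nodes of a connected undirected graph $\mathcal G$. In one \emph{communication step}, each agent may send a message to its neighbors. The mixing matrix $W$ is symmetric and doubly stochastic, with $W_{ij}=0$ for distinct non-adjacent agents. Doubly stochastic matrices are always understood to have non-negative entries. We set $J:=\mathbf 1\mathbf 1^\top/N$ and assume
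\[
\rho:=\|W-J\|_2<1.
\]
This holds whenever $W$ is primitive, and $\rho$ is at most the mixing rate used in~\cite{vrdq}. A server corresponds to $W=J$. In that case $\rho=0$, and we read $1/\log(1/\rho)$ as $0$.

\textbf{MDP Model.} The MDP has discount factor $\gamma\in(0,1)$ and deterministic rewards $R\in\mathbb R^{SA}$ with $\|R\|_\infty\le\bar R$. Its unknown transition kernel $P$ is an $SA\times S$ stochastic matrix. We write $V^\pi$ for the value function of a policy $\pi$, and $V^*,Q^*$ for the optimal value functions. For $Q\in\mathbb R^{SA}$, let $V_Q(s):=\max_aQ(s,a)$. A deterministic policy is \emph{greedy} for $Q$ if it attains this maximum at every state. The table $Q^*$ is the fixed point of
\[
\mathcal T^*Q:=R+\gamma PV_Q .
\]
Operations and inequalities on vectors are entrywise. When needed, a function of the state is viewed as a function of $(s,a)$ that ignores $a$. For $f\in\mathbb R^S$, put $\Var(f):=P(f^2)-(Pf)^2\in\mathbb R^{SA}$.

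\textbf{Sampling Model.} A query to the generative model reveals $R$ and one draw from $P(\cdot\mid s,a)$ for every pair $(s,a)$. Draws are independent across pairs, queries, and agents. An \emph{empirical kernel of size $H$} is the matrix of transition frequencies observed in $H$ queries.

\textbf{Networked $Q$-Learning Problem.} Each agent may make $T$ queries. For a failure probability $\delta\in(0,1)$, define
\begin{equation}\label{eq:target}
\iota_0:=\log\frac{4SA}{\delta},\qquad
\eps_*:=\bar R\sqrt{\frac{\iota_0}{(1-\gamma)^3NT}} .
\end{equation}
We want all agents to reach error $O(\eps_*)$ simultaneously, with probability at least $1-\delta$, in as few communication steps as possible.

\begin{remark}
We count samples and communication, but not local work. Like \texttt{VRDQ}, our method forms empirical kernels, each with up to $SA\min\{S,T\}$ non-zero entries. It also solves a known MDP in every epoch. \texttt{Fed-DVR-Q} is model-free and needs less memory.
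\end{remark}

\section{Preconditioned Diffused Q-Learning}

\begin{algorithm}[h]
\caption{Preconditioned Diffused $Q$-Learning (\texttt{PDQ}), at agent $i$}
\label{alg}
\begin{algorithmic}[1]
\Require Sample budget $T$, number of diffusion phases $K$, diffusion period $L$, grid width $\zeta$.
\State Set $U_{i,0}=0\in\mathbb R^S$ and $D_{i,0}=0\in\mathbb R^{SA}$.
\For{epoch $k=0$ to $K$}
\State \texttt{Plan}: draw a fresh empirical kernel $\hat P_{i,k}$ of size $H_k$ and solve~\eqref{eq:plan} for $Q_{i,k}$.
\If{$k<K$}
\State \texttt{Correct}: draw a second fresh empirical kernel $\tilde P_{i,k}$ of size $H_k$ and form~\eqref{eq:message}.
\State \texttt{Diffuse}: run~\eqref{eq:gossip} for $L$ steps to obtain $(U_{i,k+1},D_{i,k+1})$.
\EndIf
\EndFor
\State Return $Q_{i,K}$ and a policy $\pi_i$ that is greedy for it.
\end{algorithmic}
\end{algorithm}

A method that applies one Bellman update per exchange reduces its error by only a factor of about $\gamma$ each time. This is the origin of the factor $h$ in the communication costs of~\cite{vrdq,salgia}. In Algorithm~\ref{alg}, the local model propagates rewards over the whole horizon, and the network serves only to reduce the error of that model.

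Agent $i$ enters epoch $k$ with an \emph{anchor} $U_{i,k}$ and an estimate $D_{i,k}$ of $PU_{i,k}$. The batch sizes are
\[
H_0=\lfloor T/4\rfloor,\qquad H_1=\dots=H_K=\lfloor T/(4K)\rfloor ,
\]
so the agent makes $2H_0+(2K-1)H_1\le T$ queries.

\textbf{Module 1 (Local Planning).} For any $V$, we have $PV=PU_{i,k}+P(V-U_{i,k})$. The agent uses $D_{i,k}$ for the first term and its own data for the second. It computes the solution of
\begin{equation}\label{eq:plan}
Q_{i,k}=R+\gamma D_{i,k}+\gamma\hat P_{i,k}\big(V_{Q_{i,k}}-U_{i,k}\big).
\end{equation}
This is the Bellman equation of the MDP with kernel $\hat P_{i,k}$ and reward $R+\gamma(D_{i,k}-\hat P_{i,k}U_{i,k})$. It has a unique solution, which policy iteration finds without communication. We abbreviate
\[
V_{i,k}:=V_{Q_{i,k}},\qquad X_{i,k}:=V_{i,k}-U_{i,k}.
\]

\textbf{Module 2 (Paired Diffusion).} The agent moves its anchor to $V_{i,k}$ and adjusts its estimate using the second batch:
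\begin{equation}\label{eq:message}
z_{i,k}^{(0)}:=\big(V_{i,k},\ D_{i,k}+\tilde P_{i,k}X_{i,k}\big)\in\mathbb R^S\times\mathbb R^{SA}.
\end{equation}
Let $[\cdot]_\zeta$ round each entry to the nearest multiple of $\zeta$. The agents transmit rounded vectors and iterate
\begin{equation}\label{eq:gossip}
z_{i,k}^{(\ell+1)}=\sum_{j}W_{ij}\big[z_{j,k}^{(\ell)}\big]_\zeta,\qquad \ell=0,\dots,L-1 .
\end{equation}
They then set $(U_{i,k+1},D_{i,k+1}):=z_{i,k}^{(L)}$.

The relation $D\approx PU$ is linear, so it survives any weighted average of pairs. Incomplete mixing therefore leaves more variance but introduces no bias. Moreover, the noise from an early epoch keeps being averaged in all later epochs. The network thus has to mix only once over the whole run.

\section{Main Result}
We use one elementary property of mixing matrices. It follows from $MJ=JM=J^2=J$.

\begin{fact}\label{fact}
If $M_1,\dots,M_t$ are doubly stochastic, then $M_t\cdots M_1-J=(M_t-J)\cdots(M_1-J)$. In particular, $\|W^t-J\|_2\le\rho^t$ for $t\ge1$.
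\end{fact}

\begin{theorem}\label{thm:main}
There are universal constants $c_1,c_2$ with the following property. Fix $\delta\in(0,1)$ and an integer $K$ with $1\le K\le\log_2N$. Run Algorithm~\ref{alg} with
\begin{equation}\label{eq:params}
L=\max\left\{1,\left\lceil\frac{\log N}{K\log(1/\rho)}\right\rceil\right\},\qquad
\zeta=\frac{\bar R}{KL\sqrt{NT}},
\end{equation}
and suppose that
\begin{equation}\label{eq:burn}
T\ge c_1\,\frac{KN^{1/K}\,(\iota_0+\log^2N)}{1-\gamma}.
\end{equation}
Then, with probability at least $1-\delta$, all agents $i$ satisfy
\begin{equation}\label{eq:main}
\max\big\{\|Q_{i,K}-Q^*\|_\infty,\ \|V^*-V^{\pi_i}\|_\infty\big\}
\le c_2\,\bar R\sqrt{\frac{\log(4SA/\delta)}{(1-\gamma)^3NT}},
\end{equation}
and every message fits in $O(SA\log(NTL))$ bits. The total number of communication steps is
\begin{equation}\label{eq:steps}
KL\le K+\frac{\log N}{\log(1/\rho)} .
\end{equation}
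\end{theorem}

For the converse, let $n_i(m)$ be the number of agents within graph distance $m$ of agent $i$, including $i$ itself.

\begin{theorem}\label{thm:lower}
Let $S\ge2$, $\gamma\ge1/2$, $\delta\le1/4$, and $0<\eps\le\bar Rh/10$. Consider any algorithm, possibly randomized, that uses $T$ queries per agent and $m$ communication steps, with messages of any size. Suppose that on every MDP with parameters $(S,A,\gamma,\bar R)$, agent $i$ estimates $Q^*$ within $\eps$ in $\ell_\infty$ norm with probability at least $1-\delta$. Then
\[
\eps\ge\eps_*\sqrt{\frac{N}{1000\,n_i(m)}} .
\]
\end{theorem}

Both proofs are in Section~\ref{sec:analysis}. We first describe their consequences.

$\bullet$ \textbf{Optimal Accuracy.} Since $n_i(m)\le N$, the bound on $\|Q_{i,K}-Q^*\|_\infty$ in~\eqref{eq:main} is optimal up to a universal constant, including its logarithm. The greedy policies obey the same bound, although the generic conversion from a $Q$-estimate to a policy loses a factor of $h$.

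$\bullet$ \textbf{Horizon-Free Communication.} Take $K=\lfloor\log_2N\rfloor$, so that $N^{1/K}\le4$. The run then uses $O(\log N/(1-\rho))$ steps, whatever the values of $T,\gamma,S,A,\delta$. If the degrees are at most $d$, then $n_i(m)\le(d+1)^m$, and Theorem~\ref{thm:lower} shows that an error of $C\eps_*\le\bar Rh/10$ requires
\[
m\ge\frac{\log\big(N/(1000C^2)\big)}{\log(d+1)} .
\]
On graph families with bounded degree and $\rho$ bounded away from $1$, our step count is therefore optimal in order as $N\to\infty$.

$\bullet$ \textbf{Constantly Many Rounds with a Server.} If $\rho=0$, there are exactly $K$ rounds. Hence one round suffices for $T\ge\tilde\Omega(Nh)$, two suffice for $T\ge\tilde\Omega(\sqrt N\,h)$, and so on. For every admissible $K$, an agent uploads $O(SA\log N\log(NT))$ bits. There is no conflict with the lower bound of~\cite{salgia}, because~\eqref{eq:plan} is not a local $Q$-learning update of the form assumed there.

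$\bullet$ \textbf{Burn-In and Run Time.} With $K=\lfloor\log_2N\rfloor$, condition~\eqref{eq:burn} asks for order $h\log N\,(\iota_0+\log^2N)$ queries per agent. \texttt{VRDQ} and \texttt{Fed-DVR-Q} also need at least order $h$ queries, since they draw new samples for each of their updates. Our requirement can exceed theirs by logarithmic factors, and we make no claim below~\eqref{eq:burn}. If a query and a gossip step each take one time unit, diffusion can overlap with the collection of $\hat P_{i,k+1}$. The run then ends by time $T$ whenever $L\le H_1$.

\section{Q-Learning over Time-Varying Networks}
Now let the graph change with time, and let $W(t)$ be a mixing matrix supported on the links present at time $t$. We adopt the joint mixing condition of~\cite{nedic}, which is also used in~\cite{vrdq}.

\begin{assumption}\label{ass}
The matrices $W(t)$ are deterministic and doubly stochastic. There are an integer $B\ge1$ and a number $\omega<1$ such that $\|W(t+B-1)\cdots W(t)-J\|_2\le\omega$ for all $t\ge0$.
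\end{assumption}

Each diffusion phase occupies $L$ consecutive time steps and uses the current matrix $W(t)$ in~\eqref{eq:gossip}. The rest of the algorithm is unchanged.

\begin{theorem}\label{thm:tv}
Let Assumption~\ref{ass} hold, let $1\le K\le\log_2N$, and let $T$ satisfy~\eqref{eq:burn}. Choose
\[
L=B\max\left\{1,\left\lceil\frac{\log N}{K\log(1/\omega)}\right\rceil\right\},\qquad
\zeta=\frac{\bar R}{KL\sqrt{NT}} .
\]
Then the accuracy and message-size guarantees of Theorem~\ref{thm:main} hold, and the number of communication steps is at most $B\big(K+\log N/\log(1/\omega)\big)$.
\end{theorem}

The step count again involves neither $T$ nor $\gamma$. The individual graphs may be disconnected.

\section{Analysis}\label{sec:analysis}
By scaling, we assume $\bar R=1$ throughout. Let $M_k=W^L$ be the mixing matrix of epoch $k$, and let $\Phi^{k,\tau}:=M_{k-1}\cdots M_\tau$ for $\tau<k$. Put
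\[
\lambda:=N^{-1/(2K)}\le2^{-1/2},\qquad\text{so that}\quad\lambda^K=N^{-1/2}.
\]
Fact~\ref{fact} and~\eqref{eq:params} give
\begin{equation}\label{eq:mix}
\|M_k-J\|_2\le\lambda^2,\qquad \|\Phi^{k,\tau}-J\|_2\le\lambda^{2(k-\tau)} .
\end{equation}
Each rounding changes an entry by at most $\zeta/2$, and averaging does not enlarge this error. Therefore
\begin{equation}\label{eq:round}
\Big\|z_{i,k}^{(L)}-\sum_j(M_k)_{ij}\,z_{j,k}^{(0)}\Big\|_\infty\le L\zeta/2 .
\end{equation}

We begin by decomposing the Bellman residual. Let $\xi_{i,k}:=D_{i,k}-PU_{i,k}$, so that $\xi_{i,0}=0$. The linear map $(U,D)\mapsto D-PU$ sends $z_{j,k}^{(0)}$ to $\xi_{j,k}+(\tilde P_{j,k}-P)X_{j,k}$. By~\eqref{eq:round},
\[
\Big\|\xi_{i,k+1}-\sum_j(M_k)_{ij}\big(\xi_{j,k}+(\tilde P_{j,k}-P)X_{j,k}\big)\Big\|_\infty\le L\zeta .
\]
Equation~\eqref{eq:plan} gives $Q_{i,k}-\mathcal T^*Q_{i,k}=\gamma\xi_{i,k}+\gamma(\hat P_{i,k}-P)X_{i,k}$. Unrolling the recursion for $\xi_{i,k}$, we obtain
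\begin{equation}\label{eq:decomp}
|Q_{i,k}-\mathcal T^*Q_{i,k}|\le
\underbrace{\sum_{\tau=0}^{k-1}\Big|\sum_j\Phi^{k,\tau}_{ij}(\tilde P_{j,\tau}-P)X_{j,\tau}\Big|}_{(*)}
+\underbrace{\big|(\hat P_{i,k}-P)X_{i,k}\big|}_{(**)}+KL\zeta .
\end{equation}
Lemma~\ref{lem:diffused} handles the \emph{diffused noise} $(*)$. Lemma~\ref{lem:planning} handles the \emph{planning noise} $(**)$, in which $X_{i,k}$ depends on $\hat P_{i,k}$.

Bounding these terms in $\ell_\infty$ norm alone would require batches of size about $h^2$. To work with batches of size about $h$, we also track the variance that the error accumulates along trajectories. This must be done under all policies, since the greedy policy varies with the agent and the epoch. We therefore give each policy an allowance proportional to its suboptimality.

For a deterministic stationary policy $\pi$ and a state $s$, define the occupancy measure
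\[
\nu_s^\pi(s',a'):=\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s',a_t=a'\mid s_0=s,\pi).
\]
Its total mass is $h$. Write $\nu(y):=\sum_{s',a'}\nu(s',a')y(s',a')$, and let $g:=V^*-Q^*\ge0$. Telescoping gives the first identity below, and taking $f=V^*$ gives the second:
\begin{equation}\label{eq:telescope}
\nu_s^\pi(f-\gamma Pf)=f(s)\quad(f\in\mathbb R^S),\qquad
\nu_s^\pi(g)=V^*(s)-V^\pi(s).
\end{equation}
Let $\mathcal F$ be the finite family of pairs $(\nu,G)$ of the following two kinds:
\begin{itemize}
\item $\nu=\nu_s^\pi$ for some $\pi$ and $s$, and $G=\nu(g)$;
\item $\nu$ is a unit mass at one state-action pair, and $G=0$.
\end{itemize}
Define
\begin{equation}\label{eq:gauge}
\|f\|_\nu:=\max\Big\{\|f\|_\infty,\sqrt{\nu(\Var(f))}\Big\},\qquad
\eta(Q):=\max_{(\nu,G)\in\mathcal F}\Big\{\nu\big(|Q-\mathcal T^*Q|\big)-\frac G2\Big\}.
\end{equation}
Since $f\mapsto\nu(\Var(f))$ is a positive semidefinite quadratic form, $\|\cdot\|_\nu$ is a norm. It satisfies $\|f\|_\nu\le\sqrt h\,\|f\|_\infty$, and it equals $\|f\|_\infty$ for a unit mass. The unit masses also ensure that $\eta(Q)\ge\|Q-\mathcal T^*Q\|_\infty\ge0$.

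The first lemma shows that $\eta(Q)$ controls every error of interest. Part (b) adapts the total variance argument of~\cite{azar} to the error $V_Q-V^*$.

\begin{lemma}[\textbf{From Residuals to Errors}]\label{lem:residual}
Let $Q\in\mathbb R^{SA}$ and $\eta=\eta(Q)$, and let $\pi$ be greedy for $Q$. Then:
\begin{itemize}
\item[(a)] $\|Q-Q^*\|_\infty\le2\eta$ and $\|V^*-V^\pi\|_\infty\le4\eta$;
\item[(b)] $\|V_Q-V^*\|_\nu\le4\eta+G$ for every $(\nu,G)\in\mathcal F$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $b=|Q-\mathcal T^*Q|$ and $\Delta=V^*-V_Q$. Then
\begin{equation}\label{eq:delta}
\Delta-\gamma P\Delta=g+(\mathcal T^*Q-Q)+(Q-V_Q)\le g+b .
\end{equation}
Integrate this against $\nu_s^{\pi^*}$ for an optimal policy $\pi^*$, for which $G=0$. By~\eqref{eq:telescope}, $\Delta(s)\le\nu_s^{\pi^*}(b)\le\eta$.

Next integrate the equality in~\eqref{eq:delta} against $\nu_s^\pi$. The term $Q-V_Q$ vanishes on the support of this measure. With $G=V^*(s)-V^\pi(s)\ge0$, we get
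\[
\Delta(s)\ge G-\nu_s^\pi(b)\ge G/2-\eta .
\]
The two bounds give $\|\Delta\|_\infty\le\eta$ and $G\le4\eta$. Also $|Q-Q^*|\le b+\gamma P|\Delta|\le2\eta$. This proves (a), and it proves (b) for unit masses.

Now let $\nu$ be any occupancy measure and $G=\nu(g)$. Set $f=\Delta+\eta$, so that $0\le f\le2\eta$. By~\eqref{eq:delta},
\[
f-Pf\le f-\gamma Pf\le g+b+\eta/h .
\]
The right side is non-negative and $0\le f+Pf\le4\eta$, so $f^2-(Pf)^2\le4\eta(g+b+\eta/h)$. Since $(1-\gamma)P(f^2)\le4\eta^2/h$,
\[
\Var(\Delta)=\Var(f)\le\big(\gamma P(f^2)-f^2\big)+4\eta^2/h+4\eta(g+b+\eta/h).
\]
The first term has a non-positive integral, by~\eqref{eq:telescope}. Using $\nu(b)\le\eta+G/2$, we conclude that
\[
\nu(\Var(\Delta))\le4\eta^2+4\eta\big(G+\nu(b)+\eta\big)\le12\eta^2+6\eta G\le(4\eta+G)^2 .\qedhere
\]
\end{proof}

We use Bernstein's inequality~\cite{blm} in the following form. If $Y_1,\dots,Y_n$ are independent and centered, $|Y_l|\le c$, and $\sum_l\mathbb EY_l^2\le v$, then
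\begin{equation}\label{eq:bernstein}
\mathbb P\Big(\sum_lY_l>\sqrt{2vt}+\tfrac23ct\Big)\le e^{-t}\qquad\text{for all }t>0 .
\end{equation}

\begin{lemma}[\textbf{Bounding Diffused Noise}]\label{lem:diffused}
Let $t>0$, and let $\tilde P_1,\dots,\tilde P_N$ be independent empirical kernels of size $H\ge ht$. Fix $w\in\mathbb R^N$ and $x_1,\dots,x_N\in\mathbb R^S$. With probability at least $1-2SAe^{-t}$, for all $(\nu,G)\in\mathcal F$,
\[
\nu\Big(\Big|\sum_jw_j(\tilde P_j-P)x_j\Big|\Big)\le3\sqrt{\frac{ht}{H}}\;\|w\|_2\max_j\|x_j\|_\nu .
\]
\end{lemma}

\begin{proof}
Each entry of the sum consists of $NH$ independent centered terms, each of magnitude at most $2\|w\|_2\max_j\|x_j\|_\infty/H$. Apply~\eqref{eq:bernstein} to both tails of all $SA$ entries. With the stated probability,
\begin{equation}\label{eq:entrywise}
\Big|\sum_jw_j(\tilde P_j-P)x_j\Big|\le\sqrt{\frac{2t}{H}\sum_jw_j^2\Var(x_j)}+\frac{4t}{3H}\|w\|_2\max_j\|x_j\|_\infty .
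\end{equation}
Integrate against $\nu$, whose mass is at most $h$. By Cauchy--Schwarz, the result is at most
\[
\Big(\sqrt{\frac{2ht}{H}}+\frac{4ht}{3H}\Big)\|w\|_2\max_j\|x_j\|_\nu .
\]
The claim follows from $ht/H\le1$ and $\sqrt2+4/3<3$.
\end{proof}

The next lemma says that the solution of the local problem obeys the same bound as a fixed vector. Replacing part of the model by a scalar parameter is the leave-one-out idea of~\cite{agarwal,li}. We use monotonicity in that parameter in place of a union bound over its values. Single-agent bounds without extra logarithms are already available from~\cite{zurek26}, whose tools may overlap with Lemmas~\ref{lem:residual} and~\ref{lem:planning}. We claim no priority for the single-agent consequences of these lemmas.

\begin{lemma}[\textbf{Bounding Planning Noise}]\label{lem:planning}
Let $t>0$, and let $\hat P$ be an empirical kernel of size $H\ge ht$. Fix $U\in\mathbb R^S$ and $D\in\mathbb R^{SA}$. Let $Q$ solve $Q=R+\gamma D+\gamma\hat P(V_Q-U)$, and put $X=V_Q-U$. With probability at least $1-2SAe^{-t}$, for all $(\nu,G)\in\mathcal F$,
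\[
\nu\big(|(\hat P-P)X|\big)\le3\sqrt{\frac{ht}{H}}\;\|X\|_\nu .
\]
\end{lemma}

\begin{proof}
Fix $(s,a)$, and let $\hat p$ and $p$ be the corresponding rows of $\hat P$ and $P$. For a deterministic $x\in\mathbb R^S$, define the quantile
\[
\phi(x):=\min\{y\in\mathbb R:\ \mathbb P(\hat px>y)\le e^{-t}\}.
\]
Every realization of $\hat p$ satisfies $|\hat px-\hat px'|\le\|x-x'\|_\infty$. Hence the deterministic function $\phi$ is $1$-Lipschitz in $\ell_\infty$ norm. By~\eqref{eq:bernstein},
\begin{equation}\label{eq:quantile}
\phi(x)\le px+\sqrt{\frac{2t}{H}\Var(x)(s,a)}+\frac{4t}{3H}\|x\|_\infty\qquad\text{for every }x .
\end{equation}

Condition on all other rows of $\hat P$, which leaves the law of $\hat p$ unchanged. For $u\in\mathbb R$, replace coordinate $(s,a)$ of the equation for $Q$ by
\[
Q(s,a)=R(s,a)+\gamma D(s,a)+\gamma u .
\]
The modified right side is still a $\gamma$-contraction. Call its fixed point $Q^u$, and put $X^u=V_{Q^u}-U$. The family $(X^u)_{u\in\mathbb R}$ does not depend on $\hat p$. From
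\[
\|Q^u-Q^{u'}\|_\infty\le\gamma\max\big\{|u-u'|,\ \|Q^u-Q^{u'}\|_\infty\big\}
\]
we get $\|X^u-X^{u'}\|_\infty\le\gamma|u-u'|$. The functions
\[
\hat F(u):=u-\hat pX^u,\qquad F(u):=u-\phi(X^u)
\]
are therefore continuous and increase at rate at least $1-\gamma$. Each has exactly one zero.

For $\hat u:=\hat pX$, the table $Q$ solves the modified equation. Thus $X^{\hat u}=X$, and $\hat u$ is the zero of $\hat F$. The zero $u^\circ$ of $F$ does not depend on $\hat p$. By monotonicity,
\[
\hat pX>\phi(X)\iff F(\hat u)>0\iff\hat u>u^\circ\iff\hat F(u^\circ)<0\iff\hat pX^{u^\circ}>\phi(X^{u^\circ}).
\]
The vector $X^{u^\circ}$ is fixed under our conditioning, so this event has probability at most $e^{-t}$.

For the lower tail, repeat the argument with the $1$-Lipschitz function $x\mapsto-\phi(-x)$ and all inequalities reversed. This gives $\mathbb P(\hat pX<-\phi(-X))\le e^{-t}$. Take a union bound over $(s,a)$ and apply~\eqref{eq:quantile} at $x=\pm X$. We obtain the entrywise bound~\eqref{eq:entrywise} for $(\hat P-P)X$, with a single summand of weight one. The integration that follows~\eqref{eq:entrywise} is deterministic, so it applies to the random vector $X$ as well.
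\end{proof}

We now combine the three lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The count~\eqref{eq:steps} follows directly from~\eqref{eq:params}.

\textbf{Step 1: Parameters.} Define
\[
\iota:=\iota_0+3\log N,\qquad\kappa:=\sqrt{\iota_0/\iota}\le1,\qquad
\theta_0:=3\sqrt{h\iota/H_0},\qquad\theta:=3\sqrt{h\iota/H_1}.
\]
Since $\iota_0>1$, we have $\iota^2/\iota_0\le18(\iota_0+\log^2N)$ and $\kappa^{-2}\le1+3\log N\le2N$. Take $c_1=18\cdot72\cdot200^2$; we have not optimized constants. Under~\eqref{eq:burn}, we have $T/8\le H_0\le T/4$ and $H_1\ge T/(8K)$, so $\theta^2\le72Kh\iota/T$. It follows that
\begin{equation}\label{eq:constants}
\theta_0\le\theta\le\frac{\kappa\lambda}{200},\qquad
\lambda^K\le\sqrt2\,\kappa,\qquad
6\eps_*\le\kappa\lambda^Kh\theta_0\le9\eps_* .
\end{equation}
In particular, every batch has size at least $h\iota$. The grid width satisfies $hKL\zeta=h/\sqrt{NT}\le\eps_*$.

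\textbf{Step 2: The good event.} The pair $(U_{i,k},D_{i,k})$ depends only on earlier epochs, so it is independent of $\hat P_{i,k}$. The vectors $(X_{j,\tau})_j$ are independent of the kernels $(\tilde P_{j,\tau})_j$. After conditioning on these inputs, we may apply:
\begin{itemize}
\item Lemma~\ref{lem:planning} with $t=\iota$, for each $i$ and $0\le k\le K$.
\item Lemma~\ref{lem:diffused} in epoch $\tau$ with $t=\iota$ and $w$ the $i$-th row of $\Phi^{k,\tau}$, for each $i$ and $1\le\tau<k\le K$. By~\eqref{eq:mix}, $\|w\|_2\le\lambda^K+\lambda^{2(k-\tau)}$.
\item Lemma~\ref{lem:diffused} in epoch $0$ with $t=\iota$ and $w$ the $i$-th row of $\Phi^{k,0}-J$, for each $i$ and $1\le k\le K$. Here $\|w\|_2\le\lambda^{2k}$.
\item Lemma~\ref{lem:diffused} once in epoch $0$, with $t=\iota_0$ and $w=\mathbf 1/N$. Here $\|w\|_2=\lambda^K$.
\end{itemize}
The first three items involve $N(K+1)(K+2)/2\le N^3$ applications, each failing with probability at most $\delta/(2N^3)$. The last fails with probability at most $\delta/2$. From now on, we work on the event that none fails, which has probability at least $1-\delta$.

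Integrating~\eqref{eq:decomp} gives, for all $i$, all $0\le k\le K$, and all $(\nu,G)\in\mathcal F$,
\begin{equation}\label{eq:integrated}
\nu\big(|Q_{i,k}-\mathcal T^*Q_{i,k}|\big)\le\sum_{\tau=0}^k\alpha_{k,\tau}\max_j\|X_{j,\tau}\|_\nu+\eps_* ,
\end{equation}
where
\[
\alpha_{k,0}:=\theta_0\big(\kappa\lambda^K+\lambda^{2k}\big),\qquad
\alpha_{k,\tau}:=\theta\big(\lambda^K+\lambda^{2(k-\tau)}\big)\quad(1\le\tau\le k).
\]
The term $\tau=k$ covers the planning noise. Using $\lambda\le2^{-1/2}$ and $\alpha_{k,\tau}\le2\theta\lambda^{k-\tau}$ for the first sum, we find
\begin{equation}\label{eq:sums}
\sum_{\tau=0}^k\alpha_{k,\tau}\le\frac{2\theta}{1-\lambda}\le\frac14,\qquad
\sum_{\tau=1}^k\alpha_{k,\tau}\lambda^{\tau-1}\le\theta\,\frac{\lambda^K+\lambda^{k-1}}{1-\lambda}\le6\theta\lambda^{k-1}.
\end{equation}

\textbf{Step 3: A scalar recursion.} Put $\eta_k:=\max_i\eta(Q_{i,k})$ for $k\ge0$, and $\eta_{-1}:=h$. Lemma~\ref{lem:residual}(b) gives $\|V_{i,k}-V^*\|_\nu\le4\eta_k+G$. We claim that
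\[
\|U_{i,k}-V^*\|_\nu\le4\eta_{k-1}+G+\eps_* .
\]
For $k=0$, apply Lemma~\ref{lem:residual}(b) to $Q=0$. Its residual is $|R|\le1$, so $\eta(0)\le h$. For $k\ge1$, inequality~\eqref{eq:round} expresses $U_{i,k}$ as a convex combination of the vectors $V_{j,k-1}$ plus a remainder. The remainder has $\|\cdot\|_\nu$-norm at most $\sqrt h\,L\zeta/2\le\eps_*$, so the triangle inequality proves the claim. Consequently,
\begin{equation}\label{eq:increment}
\|X_{i,k}\|_\nu\le4(\eta_k+\eta_{k-1})+2G+\eps_* .
\end{equation}

Insert this into~\eqref{eq:integrated}. By the first bound in~\eqref{eq:sums}, the terms containing $G$ add up to at most $G/2$, which is the allowance in~\eqref{eq:gauge}. Subtracting $G/2$ and maximizing over $i$ and $\mathcal F$ yields
\begin{equation}\label{eq:recursion}
\eta_k\le4\sum_{\tau=0}^k\alpha_{k,\tau}(\eta_\tau+\eta_{\tau-1})+2\eps_* .
\end{equation}

\textbf{Step 4: Solving the recursion.} Let $Y:=\max_{0\le k\le K}\eta_k/\lambda^k$, which is finite. We have $\eta_0+\eta_{-1}\le Y+h$, and $\eta_\tau+\eta_{\tau-1}\le2Y\lambda^{\tau-1}$ for $\tau\ge1$. By~\eqref{eq:sums}, the terms with $\tau\ge1$ in~\eqref{eq:recursion} contribute at most $48\theta\lambda^{k-1}Y$. With~\eqref{eq:constants}, this gives
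\begin{equation}\label{eq:closed}
\eta_k\le4\theta_0\big(\kappa\lambda^K+\lambda^{2k}\big)(Y+h)+0.24\,\kappa\lambda^kY+\tfrac13\kappa\lambda^Kh\theta_0 .
\end{equation}
Divide by $\lambda^k$ and maximize over $k$:
\[
Y\le8\theta_0(Y+h)+0.24\,Y+\tfrac13h\theta_0\le0.28\,Y+\tfrac{25}{3}h\theta_0 .
\]
Hence $Y\le12h\theta_0\le h$. Now use~\eqref{eq:closed} again with $k=K$, together with $\lambda^{2K}\le\sqrt2\,\kappa\lambda^K$:
\[
\eta_K\le\Big(8(1+\sqrt2)+2.88+\tfrac13\Big)\kappa\lambda^Kh\theta_0\le23\,\kappa\lambda^Kh\theta_0\le207\,\eps_* .
\]
Lemma~\ref{lem:residual}(a) gives~\eqref{eq:main} with $c_2=828$.

\textbf{Step 5: Message size.} We have $\eta_k\le h$ for all $k$, and $\eps_*\le h$ by~\eqref{eq:constants}. Taking a unit mass in~\eqref{eq:increment} gives $\|X_{i,k}\|_\infty\le9h$. Moreover,
\[
z_{i,k}^{(0)}=(U_{i,k},D_{i,k})+(X_{i,k},\tilde P_{i,k}X_{i,k}).
\]
The largest magnitude of an entry of these vectors, over all agents, thus grows by at most $9h+L\zeta/2\le10h$ per epoch. Every transmitted entry is therefore a multiple of $\zeta$ in $[-10Kh,10Kh]$. There are at most $20K^2Lh\sqrt{NT}+1$ such numbers. Since $Kh\le T$, each of the $S+SA$ entries takes $O(\log(NTL))$ bits.
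\end{proof}

The converse combines the self-loop instances of~\cite{azar} with the standard locality argument from distributed computing~\cite{linial}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Define an MDP $\mathcal M_0$ with one absorbing state of zero reward. At any other state, every action pays $1$, stays put with probability $\gamma$, and otherwise leads to the absorbing state. There are $Z=(S-1)A\ge SA/2$ such pairs, each with optimal value $1/(1-\gamma^2)$.

For each such pair $e$, obtain $\mathcal M_e$ by raising its self-loop probability by $\beta:=10\eps/h^2\le1-\gamma$. This raises $Q^*(e)$ by
\[
\frac1{1-\gamma^2-\gamma\beta}-\frac1{1-\gamma^2}\ge\frac{\gamma\beta h^2}{(1+\gamma)^2}\ge\frac29\beta h^2>2\eps .
\]

We may give every agent all of its samples at the start. By induction on the number of steps, the output of agent $i$ is a function of the samples held within distance $m$ and of randomness that does not depend on the MDP. It thus uses $n=n_i(m)T$ draws per pair. Let $\mathbb P_0$ and $\mathbb P_e$ be the laws of these inputs under $\mathcal M_0$ and $\mathcal M_e$.

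Under $\mathbb P_0$, the likelihood ratios $\Lambda_e=d\mathbb P_e/d\mathbb P_0$ are independent and have mean one. Their second moments are
\[
\mathbb E_0\Lambda_e^2=\Big(1+\frac{\beta^2}{\gamma(1-\gamma)}\Big)^n\le\exp(x),\qquad x:=\frac{200\,n\eps^2}{h^3}.
\]
Their average $\bar\Lambda$ therefore has variance at most $(\exp(x)-1)/Z$.

Let $\mathcal B$ be the event that the output is more than $\eps$ away from the optimal $Q$-function of $\mathcal M_0$. Then $\mathbb P_0(\mathcal B)\le\delta$, and $\mathbb P_e(\mathcal B)\ge1-\delta$ for every $e$. By Cauchy--Schwarz,
\[
\tfrac12\le1-2\delta\le\mathbb E_0\big[(\bar\Lambda-1)\mathbf 1_{\mathcal B}\big]\le\sqrt{\delta\,(\exp(x)-1)/Z}.
\]
Hence $x\ge\log(1+y)$ with $y:=SA/(8\delta)\ge1$. Since $(1+y)^5\ge32y=4SA/\delta$ for $y\ge1$, we get $x\ge\iota_0/5$. That is, $\eps^2\ge h^3\iota_0/(1000\,n_i(m)T)$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
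Let $M_k$ now be the product of the $L$ matrices used in epoch $k$. It is deterministic and doubly stochastic, and it splits into $L/B$ blocks of $B$ consecutive matrices. Fact~\ref{fact} and Assumption~\ref{ass} give $\|M_k-J\|_2\le\omega^{L/B}\le N^{-1/K}$, so~\eqref{eq:mix} holds. Each $W(t)$ is stochastic, so~\eqref{eq:round} holds too. The proof of Theorem~\ref{thm:main} uses no other property of the network. The step count follows from the choice of $L$.
\end{proof}

\section{Conclusion}
Networked agents can match the minimax accuracy of their pooled data with a number of communication steps that depends only on the network. It is enough for each agent to hold about one horizon's worth of samples per state-action pair, up to logarithmic factors. Our results are theoretical: the constants are conservative, and we report no experiments. It remains open how much communication is needed when $T$ is far below $1/(1-\gamma)$, and whether horizon-free communication is possible with only $\tilde O(SA)$ memory per agent.

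\end{document}
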